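\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Local-to-Global Exactness of SDP Relaxations Is\\
Decidable for One-Node Overlaps and\\
Undecidable for Two-Node Overlaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask when exactness of the semidefinite programming (SDP) relaxation of a sparse quadratically constrained quadratic program (QCQP) can be determined from the data on its cliques. Each clique carries a finitely generated cone of quadratic forms containing a positive definite form. Exactness is required for all objectives and constraints built from these cones and for all right-hand sides. Kojima, Kim and Arima gave sufficient local conditions under the block-clique assumption, which allows two cliques to share at most one node. We show that this assumption is the exact limit of a complete local theory. Under it, we obtain a necessary and sufficient condition consisting of one test per clique, with one bit passed in each direction across each overlap. The condition is checkable in polynomial time for cliques of bounded size. It also decides whether all QCQPs assembled along trees from a finite list of cliques are exact. If two nodes may be shared, the first problem is coNP-hard and the second is undecidable. Undecidability holds for lists of five cliques with three nodes each, four of which are fixed and carry only convex forms.
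\end{abstract}

\noindent
{\bf Key words.} Quadratically constrained quadratic program, exact SDP relaxation, clique tree, block-clique sparsity, local-to-global exactness, undecidability.

\medskip
\noindent
{\bf AMS Classification.} 90C20, 90C22, 90C26, 90C60, 03D35.

\section{Introduction}

A quadratically constrained quadratic program (QCQP) is a linear optimization problem over positive semidefinite matrices of rank at most one. Dropping the rank condition gives its semidefinite programming (SDP) relaxation. When the relaxation retains an optimal solution of rank at most one, it is called exact, and a convex problem then computes the optimal value of a nonconvex one.

Sufficient conditions for exactness come from several sources. One group of results uses convexity \cite{BN} or the signs of off-diagonal entries \cite{KK,SL}. A second bounds the rank by the number of constraints \cite{Pataki}. A third examines the Lagrangian and its minimizers \cite{AFKY,BY,CDRS,WK}. Many of these results hold for all right-hand sides and cover QCQPs with arbitrarily many variables, although their hypotheses can be checked on small pieces of the data.

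Kojima, Kim and Arima \cite{KKA} turned this observation into a framework, extending their work on separable problems \cite{KKAsep}. They split a sparse QCQP over the cliques of a chordal graph and proved that exact local subproblems yield an exact global problem. Their classes of local subproblems require the block-clique assumption: two cliques share at most one node. For larger overlaps, off-diagonal entries have to be matched, and they single this out as the remaining difficulty \cite[Section~3.3]{KKA}. Two questions arise. What is the necessary and sufficient local condition under the block-clique assumption? Can a better local condition remove the assumption?

We answer both questions for the notion of exactness that depends only on the local data. Each clique carries a cone of quadratic forms, which we assume to contain a positive definite form. We require exactness of every QCQP whose objective and constraints are sums of forms from these cones, whatever the right-hand side. This is the conclusion that the parameter-independent certificates of \cite{KKA} deliver. Since exactness theorems concern infinite families, we also consider finite \emph{libraries} of cliques, and ask whether all ways of joining copies of them along a tree are exact.

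Our main result is the following threshold.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & overlaps of one node & overlaps of two nodes\\
\hline
one clique tree, bounded cliques & polynomial time & coNP-hard\\
all assemblies of a library & decidable & undecidable\\
\hline
\end{tabular}
\end{center}
The left column follows from a complete characterization (Theorem~\ref{thm:local}). The part of the problem beyond a shared node $i$ either can or cannot force $x_i^2$ to be positive, and this one bit is all that a clique needs to know about it. The local hypothesis of \cite{KKA} fixes $x_i^2$ at every shared node. The correct condition fixes $x_i^2$ at the forced nodes and only bounds it from above at the others.

The right column holds for triangles joined along edges, the simplest chordal graphs that are not block-clique (Theorem~\ref{thm:undec}). An overlap of two nodes transmits a ratio of two variables, and convex constraints can add and multiply such ratios. A single nonconvex clique then tests whether an integer computed in this way is zero. Consequently, no effective system of sufficient conditions, local or otherwise, recognizes all exact libraries with two-node overlaps.

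Two other lines of work are related. First, Ramana and Goldman \cite{RG} proved that convexity of the image of a single quadratic map is NP-hard to recognize. For a single instance, such questions are always decidable by quantifier elimination. Second, many problems about products of matrices are undecidable \cite{BC,Paterson}, including the existence of a common invariant cone \cite{Protasov}. Those constructions use dimension at least three, whereas our overlaps have dimension two. We make up for this with one branching of the clique tree. Our coding of a computation by the digits of an integer follows an idea familiar from Hilbert's tenth problem \cite{JM}.

Section~\ref{sec:prelim} introduces local cones, clique trees and libraries. Section~\ref{sec:one} treats one-node overlaps, and Section~\ref{sec:two} treats two-node overlaps. Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:concl} closes with open questions.

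\section{QCQPs, local cones, and clique trees}\label{sec:prelim}

For a finite set $V$, let $\Sy^V$ be the space of symmetric matrices indexed by $V$, with the trace inner product, and let $\Sy^V_+$ be its positive semidefinite cone. We identify $A\in\Sy^V$ with the form $x^TAx$. Thus $\ip{x_i^2}{X}=X_{ii}$, and a form in some of the variables is also a form in all of them. All input data in algorithmic statements are rational.

\subsection{QCQP and its SDP relaxation}

Consider
\begin{equation}\label{eq:qcqp}
\inf\{\ip{A_0}{xx^T}: x\in\R^V,\ \ip{A_k}{xx^T}\le b_k\ (k=1,\ldots,m)\}.
\end{equation}
An equality is written as two inequalities. The SDP relaxation replaces $xx^T$ by $X\in\Sy^V_+$. As in \cite{KKA}, it is \emph{exact} if it has an optimal solution of rank at most one whenever it has an optimal solution.

\begin{definition}
A \emph{cone on $V$} is a finitely generated convex cone $\K\subseteq\Sy^V$ that contains a positive definite matrix. We write $X'\le_{\K}X$ if $\ip{A}{X'}\le\ip{A}{X}$ for all $A\in\K$. The cone is \emph{exact} if for every $X\in\Sy^V_+$ there is $x\in\R^V$ with $xx^T\le_{\K}X$.
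\end{definition}

The positive definite matrix says that the variables can be bounded by the available constraints. A subcone of an exact cone is exact.

\begin{lemma}
A cone $\K$ is exact if and only if the SDP relaxation of \eqref{eq:qcqp} is exact for all $m$, all $A_0,\ldots,A_m\in\K$ and all $b\in\R^m$.
\end{lemma}
\begin{proof}
If $X$ is optimal and $xx^T\le_{\K}X$, then $xx^T$ is optimal. Conversely, given $X\in\Sy^V_+$, take $A_0=0$, let $A_1,\ldots,A_m$ generate $\K$, and put $b_k=\ip{A_k}{X}$.
\end{proof}

\subsection{Clique trees}

A \emph{clique tree} is a finite tree whose vertices $p$ carry sets $C_p$ of nodes, such that the vertices containing any given node form a subtree. The maximal cliques of a chordal graph can always be arranged in this way \cite{BP}. The \emph{overlap} of an edge $pq$ is $C_p\cap C_q$. We assume that overlaps are nonempty, since disconnected parts can be treated separately.

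Each vertex carries a \emph{local cone} $\K_p$ on $C_p$, given by its generators. The \emph{global cone} $\K=\sum_p\K_p$ is a cone on $\bigcup_pC_p$, and we call the clique tree exact if $\K$ is exact. A QCQP with data in $\K$ may have constraints that link many cliques. In particular, a QCQP decomposed as $A_k=\sum_pA^p_k$ has its data in $\K$ when $\K_p$ contains $A^p_0,\ldots,A^p_m$.

\subsection{Families generated by a library}

A \emph{block} consists of a finite set of variables, a cone on that set, and finitely many \emph{ports}. A port is an ordered tuple of distinct variables of the block, and different ports may have variables in common. A \emph{library} is a finite list of blocks, together with a symmetric relation declaring which ports of equal length are \emph{compatible}.

An \emph{assembly} is a finite tree with a copy of a block at each vertex. Each edge joins two compatible ports and identifies their variables in order. Each port of each copy is used at most once. An assembly is a clique tree whose overlaps are the ports used. The library is \emph{exact} if all its assemblies are exact.

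\section{A complete local criterion for one-node overlaps}\label{sec:one}

\subsection{Forced nodes}

Let $\K$ be a cone on $V$ and $i\in V$. If $A$ is positive definite on $V\setminus\{i\}$, let
\[
s_i(A)=\min\{x^TAx:\ x_i=1\}
\]
be its Schur complement onto $i$.

\begin{definition}
The cone $\K$ \emph{forces} $i$ if some $A\in\K$ is positive definite on $V\setminus\{i\}$ and not positive semidefinite on $V$, that is, has $s_i(A)<0$.
\end{definition}

\begin{lemma}\label{lem:force}
Let $\K$ be a cone on $V$ and $i\in V$.
\begin{description}
\item[(i)] Suppose that $\K$ does not force $i$. For all $X\in\Sy^V_+$ and $u\in[0,X_{ii}]$ there is $X'\in\Sy^V_+$ with $X'\le_{\K}X$ and $X'_{ii}=u$.
\item[(ii)] There is $\xi\in\R^V$ with $\xi_i=1$ such that the following holds for all $u\ge0$. If $X'\in\Sy^V_+$ and $X'\le_{\K}u\,\xi\xi^T$, then $X'_{ii}\le u$, with equality if $\K$ forces $i$.
\item[(iii)] On the members of $\K$ that are positive definite on $V\setminus\{i\}$, the function $s_i$ takes all real values if $\K$ forces $i$. Otherwise it takes all positive values and no negative value.
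\end{description}
\end{lemma}
\begin{proof}
Let $A_1,\ldots,A_m$ generate $\K$, and let $P\in\K$ be positive definite.

(i) By taking convex combinations with $X$, it suffices to treat $u=0$. The set
\[
S=\{\delta\in\R^m:\ \ip{A_k}{X'}\le\delta_k\ (k=1,\ldots,m)\text{ for some }X'\in\Sy^V_+\text{ with }X'_{ii}=0\}
\]
is a convex cone. It is closed, because a bound on $\delta$ bounds $\ip{P}{X'}$. Suppose that $(\ip{A_k}{X})_k\notin S$. Separation gives $\lambda\ge0$ such that $A=\sum_k\lambda_kA_k$ is positive semidefinite on $V\setminus\{i\}$ and $\ip{A}{X}<0$. For small $\varepsilon>0$, the matrix $A+\varepsilon P$ shows that $\K$ forces $i$, a contradiction.

(ii) Suppose first that $\K$ does not force $i$. Let $\xi$ attain $s_i(P)$. Since $P-s_i(P)x_i^2$ is positive semidefinite,
\[
s_i(P)X'_{ii}\le\ip{P}{X'}\le u\,\xi^TP\xi=s_i(P)u .
\]
Now suppose that $A\in\K$ has $s_i(A)<0$. The function $t\mapsto s_i(A+tP)$ is continuous on $[0,\infty)$ and positive for large $t$, so it vanishes at some $t>0$. For this $t$, the matrix $M=A+tP$ is positive semidefinite, and its kernel is spanned by a vector $\xi$ with $\xi_i=1$. If $X'\le_{\K}u\,\xi\xi^T$, then $\ip{M}{X'}\le0$, so $X'=X'_{ii}\,\xi\xi^T$. As $\xi^TP\xi>0$ and $\xi^TA\xi=-t\,\xi^TP\xi<0$, the inequalities for $P$ and $A$ give $X'_{ii}\le u$ and $X'_{ii}\ge u$.

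(iii) The values are closed under positive scaling and include $s_i(P)>0$. In the forcing case they also include $s_i(A)<0$ and $s_i(M)=0$.
\end{proof}

\subsection{Joining two cones at a node}

Let $V_1\cap V_2=\{i\}$, and let $\K_1$ and $\K_2$ be cones on $V_1$ and $V_2$. Define
\[
\K_1^+=\begin{cases}
\K_1+\R\,x_i^2&\text{if $\K_2$ forces $i$,}\\
\K_1+\R_+x_i^2&\text{otherwise,}
\end{cases}
\]
and define $\K_2^+$ symmetrically. Adding $\R\,x_i^2$ means that $x_i^2$ must be preserved. Adding $\R_+x_i^2$ means that it must not increase.

\begin{lemma}\label{lem:join}
The following assertions hold.
\begin{description}
\item[(i)] For $j\in V_1$, the cone $\K_1+\K_2$ forces $j$ if and only if $\K_1^+$ forces $j$.
\item[(ii)] The cone $\K_1+\K_2$ is exact if and only if $\K_1^+$ and $\K_2^+$ are exact.
\end{description}
\end{lemma}
\begin{proof}
(i) Let $A=A_1+A_2$ with $A_r\in\K_r$. If $A$ is positive definite off $j$, then $A_2$ is positive definite on $V_2\setminus\{i\}$. For any such $A_2$, eliminating $V_2\setminus\{i\}$ from $A$ leaves the form $A_1+s_i(A_2)x_i^2$ on $V_1$. This form is positive definite off $j$ and not positive semidefinite precisely when $A$ has these two properties. Now apply Lemma~\ref{lem:force}(iii). Both properties are open, so a coefficient $0$ of $x_i^2$ can be replaced by a small positive one.

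(ii) Assume that $\K_1+\K_2$ is exact, and let $Y\in\Sy^{V_1}_+$. Take $\xi\in\R^{V_2}$ from Lemma~\ref{lem:force}(ii). Let $T$ be the linear map that extends $y\in\R^{V_1}$ by $y_i\xi$ on $V_2$. The principal submatrices of $X=TYT^T$ on $V_1$ and $V_2$ are $Y$ and $Y_{ii}\xi\xi^T$. Choose $x$ with $xx^T\le_{\K_1+\K_2}X$. By the choice of $\xi$ we have $x_i^2\le Y_{ii}$, with equality if $\K_2$ forces $i$. Hence the restriction $y$ of $x$ to $V_1$ satisfies $yy^T\le_{\K_1^+}Y$. So $\K_1^+$ is exact, and by symmetry so is $\K_2^+$.

Conversely, assume that $\K_1^+$ and $\K_2^+$ are exact. Let $X$ be positive semidefinite, with principal submatrices $X_1$ and $X_2$. It suffices to find $y\in\R^{V_1}$ and $z\in\R^{V_2}$ with
\[
yy^T\le_{\K_1}X_1,\qquad zz^T\le_{\K_2}X_2,\qquad y_i^2=z_i^2,
\]
because $y$ and one of $\pm z$ then agree at $i$.

If neither cone forces $i$, use Lemma~\ref{lem:force}(i) to replace $X_1$ and $X_2$ by matrices with zero $(i,i)$ entry. Exactness of $\K_1^+$ and $\K_2^+$ gives $y$ and $z$ with $y_i=z_i=0$.

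Otherwise we may assume that $\K_1$ forces $i$. Choose $y$ with $yy^T\le_{\K_1^+}X_1$, and put $u=y_i^2\le X_{ii}$. There is a positive semidefinite $X_2'\le_{\K_2}X_2$ with $(i,i)$ entry $u$. Indeed, if $\K_2$ forces $i$, then $u=X_{ii}$ and $X_2$ itself will do, and otherwise Lemma~\ref{lem:force}(i) applies. Choose $z$ with $zz^T\le_{\K_2^+}X'_2$. Since $\pm x_i^2\in\K_2^+$, we have $z_i^2=u$.
\end{proof}

\subsection{Relation between global and local exactness}

Consider a clique tree in which each edge $pq$ has a single shared node $i(pq)$. We say that $q$ \emph{forces} $p$ if the sum of the local cones on the $q$ side of this edge forces $i(pq)$. Put
\[
\E_{q\to p}=\begin{cases}
\R\,x_{i(pq)}^2&\text{if $q$ forces $p$,}\\
\R_+x_{i(pq)}^2&\text{otherwise.}
\end{cases}
\]
We write $q\sim p$ for adjacent vertices.

\begin{theorem}\label{thm:local}
Suppose that every overlap consists of one node.
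\begin{description}
\item[(i)] For $r\sim p$, the vertex $p$ forces $r$ if and only if the cone
$\K_p+\sum_{q\sim p,\,q\ne r}\E_{q\to p}$ on $C_p$ forces $i(pr)$.
\item[(ii)] The clique tree is exact if and only if, for every $p$, the cone
\begin{equation}\label{eq:aug}
\K_p+\sum_{q\sim p}\E_{q\to p}
\end{equation}
on $C_p$ is exact.
\end{description}
\end{theorem}
\begin{proof}
(i) Apply Lemma~\ref{lem:join}(i) once for each neighbor $q\ne r$ of $p$, each time replacing the $q$ side by $\E_{q\to p}$.

(ii) We use induction on the number of edges, the case of no edges being trivial. Delete an edge $pq$, add $\E_{q\to p}$ to $\K_p$, and add $\E_{p\to q}$ to $\K_q$. By Lemma~\ref{lem:join}(ii), the original tree is exact if and only if the two resulting trees are exact. For a remaining edge, each side either is unchanged or has had everything beyond $pq$ replaced as in Lemma~\ref{lem:join}(i). So no forcing relation changes, and the two trees have the same cones \eqref{eq:aug} as the original one. The induction hypothesis completes the proof.
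\end{proof}

\begin{remark}
Exactness of a local sub-SDP of \cite{KKA} for all right-hand sides and all diagonal consistency values corresponds to \eqref{eq:aug} with every $\E_{q\to p}$ replaced by $\R\,x_{i(pq)}^2$. That this stronger condition is sufficient follows from \cite[Theorem~3.2]{KKA}. Theorem~\ref{thm:local} shows that it is also necessary when every vertex is forced by all its neighbors, and identifies the correct weakening in all other cases.
\end{remark}

\begin{corollary}\label{cor:decide}
The following assertions hold.
\begin{description}
\item[(i)] For fixed $\kappa$, exactness of a clique tree with one-node overlaps and cliques of size at most $\kappa$ is decidable in polynomial time.
\item[(ii)] Exactness of a library whose ports have length one is decidable. It is decidable in polynomial time if the blocks have at most $\kappa$ variables, with $\kappa$ fixed.
\end{description}
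\end{corollary}
\begin{proof}
Let $A_1,\ldots,A_m$ generate a cone on $\kappa$ variables. The cone is exact if and only if
\[
\forall Z\in\R^{\kappa\times\kappa}\ \ \exists y\in\R^\kappa:\quad \ip{A_k}{yy^T-ZZ^T}\le0\quad(k=1,\ldots,m).
\]
By Lemma~\ref{lem:force}(i) and (ii), it fails to force $i$ if and only if the same sentence holds with $y$ ranging over the $\kappa\times\kappa$ matrices whose $i$th row is zero. Sentences over the reals are decidable, and they are decidable in polynomial time when the number of variables and the degree are fixed \cite{Renegar}.

(i) Compute all forcing relations by Theorem~\ref{thm:local}(i), in order of increasing size of the side concerned. Then test the cones \eqref{eq:aug}.

(ii) Call a port $\pi$ \emph{active} if some assembly has an unused copy of $\pi$ whose variable $x_\pi$ is forced by the global cone. For a set $F$ of ports, define
\[
\E_F(\pi)=\begin{cases}
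\R\,x_\pi^2&\text{if $\pi$ is compatible with a port in $F$,}\\
\{0\}&\text{if $\pi$ is compatible with no port,}\\
\R_+x_\pi^2&\text{otherwise.}
\end{cases}
\]
Let $F_0=\emptyset$. Let $F_{t+1}$ consist of the ports $\pi$, of any block $\beta$, such that $\K_\beta+\sum_{\pi'\ne\pi}\E_{F_t}(\pi')$ forces $x_\pi$, where $\pi'$ runs over the ports of $\beta$. Enlarging a cone preserves forcing. Hence the sets $F_t$ increase, and they reach their limit $F$ in at most as many steps as there are ports.

The set $F$ consists precisely of the active ports. Indeed, subassemblies can be attached independently at different ports of a block. So repeated use of Lemma~\ref{lem:join}(i) shows, by induction on $t$, that every port in $F_t$ is active. It also shows, by induction on the size of an assembly, that every active port lies in $F$.

It follows that at any copy of $\beta$ in any assembly, the cone \eqref{eq:aug} is contained in $\K_\beta+\sum_\pi\E_F(\pi)$, with equality for a suitable assembly. By Theorem~\ref{thm:local}(ii), the library is exact if and only if these finitely many cones are exact.
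\end{proof}

\section{Undecidability for two-node overlaps}\label{sec:two}

We first characterize exactness for a class of cones with only three nonconvex generators. We then show that the characterization can express an undecidable equation.

\subsection{Convex constraints combined with one sign-pattern condition}

Let $\Lc$ be a finite set of linear forms that spans the dual of $\R^n$ and contains a coordinate $h$. Let $e$ be a nonzero linear form, and put
\[
f=2e+h,\qquad g=2e-h .
\]
Let $\K(\Lc,e)$ be the cone generated by
\begin{equation}\label{eq:gens}
\ell^2\ \ (\ell\in\Lc),\qquad \pm f^2,\qquad \pm g^2,\qquad -fg .
\end{equation}
The forms $\ell^2$ are convex. The others are the sign-pattern class of \cite{KK} in the two variables $f$ and $g$.

Call $x\in\R^n$ \emph{basic} if $h(x)=1$ and the forms of $\Lc$ that vanish at $x$ have rank $n-1$. The rank condition says that no nonzero vector annihilates both $h$ and all these forms.

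\begin{lemma}\label{lem:basic}
Assume that $e$ takes integer values at all basic points. Then $\K(\Lc,e)$ is exact if and only if $e$ vanishes at no basic point.
\end{lemma}
\begin{proof}
Suppose that $e$ vanishes at no basic point. Given $X\succeq0$, define a seminorm on linear forms by $\|\ell\|=\ip{\ell^2}{X}^{1/2}$. Put
\[
\bar h=\frac{\|f\|-\|g\|}{2},\qquad \bar e=\frac{\|f\|+\|g\|}{4},\qquad
\Pi=\{x:\ h(x)=\bar h,\ |\ell(x)|\le\|\ell\|\ (\ell\in\Lc)\}.
\]
It suffices to find $x\in\Pi$ with $e(x)=\bar e$. Such a point has $f(x)=\|f\|$ and $g(x)=\|g\|$, and then $f(x)g(x)\ge\ip{fg}{X}$ by the Cauchy--Schwarz inequality.

Since $h=(f-g)/2$, we have $|\bar h|\le\|h\|$. If $\|h\|=0$, then $0\in\Pi$. Otherwise $\Pi$ contains $\bar h/\|h\|^2$ times the column of $X$ indexed by $h$, again by the Cauchy--Schwarz inequality. So $\Pi$ is a nonempty polytope. By linear programming duality,
\[
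\max_\Pi e=\min\Big\{a\bar h+\sum_{\ell}|c_\ell|\,\|\ell\|:\ e=ah+\sum_\ell c_\ell\,\ell\Big\}.
\]
Take a basic optimal solution of this dual program, so that the forms with $c_\ell\ne0$ are linearly independent modulo $h$. Extend them within $\Lc$ to a basis modulo $h$. The common zero of this basis with $h=1$ is a basic point, and $e$ takes the value $a$ there. Hence $a$ is a nonzero integer. The two coefficients in
\[
e-ah=\Big(\frac14-\frac a2\Big)f+\Big(\frac14+\frac a2\Big)g
\]
therefore have opposite signs. The reverse triangle inequality gives
\[
|\bar e-a\bar h|=\Big|\Big(\frac14-\frac a2\Big)\|f\|+\Big(\frac14+\frac a2\Big)\|g\|\Big|
\le\|e-ah\|\le\sum_\ell|c_\ell|\,\|\ell\| .
\]
Thus $\bar e\le\max_\Pi e$. The same argument for the minimum gives $\bar e\ge\min_\Pi e$, so the required point exists.

Conversely, let $x^*$ be basic with $e(x^*)=0$. Choose independent forms $\ell_1,\ldots,\ell_{n-1}\in\Lc$ vanishing at $x^*$. Then $e=\sum_kc_k\ell_k$, say with $c_1\ne0$. Define $x'$ by $h(x')=0$, $\ell_k(x')=0$ $(k\ge2)$ and $e(x')=1$. Let
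\[
X=x^*(x^*)^T+\tfrac14\,x'(x')^T .
\]
Then $\ip{f^2}{X}=\ip{g^2}{X}=2$ and $\ip{fg}{X}=0$. Suppose that $xx^T\le_{\K(\Lc,e)}X$. The forms $\ell_k^2$ give $\ell_k(x)=0$ $(k\ge2)$ and $|\ell_1(x)|\le|\ell_1(x')|/2$, so $|e(x)|\le1/2$. The nonconvex forms give $f(x)=g(x)=\pm\sqrt2$, so $|e(x)|=\sqrt2/2$. This is a contradiction.
\end{proof}

We build $\Lc$ from the following pieces. Fix a variable $o$, numbers $\beta\ne0$ and $\tau$, and nonempty finite sets $D_0,\ldots,D_{L-1}$. The \emph{chain over $o$} with these data has further variables $v_0,\ldots,v_L$ and the forms
\[
\text{\emph{links}:}\quad v_j-\beta v_{j+1}-d\,o\quad(0\le j<L,\ d\in D_j),\qquad
\text{\emph{pins}:}\quad v_j-\tau o\quad(0\le j\le L).
\]
Its \emph{values} are the numbers $\sum_{j<i}d_j\beta^j+\tau\beta^i$ with $0\le i\le L$ and $d_j\in D_j$. Its forms are supported on the triangles $\{o,v_j,v_{j+1}\}$, and consecutive triangles overlap in two nodes.

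\begin{lemma}\label{lem:chain}
The following assertions hold for every chain.
\begin{description}
\item[(i)] For every point $x$, one of two alternatives holds. Either $v_0(x)=\nu\,o(x)$ for a value $\nu$, or there is a vector $x'$, supported on $v_0,\ldots,v_L$ and with $v_0(x')=1$, that annihilates all links and pins vanishing at $x$.
\item[(ii)] For every value $\nu$, there are $L+1$ links and pins whose vanishing determines $v_0,\ldots,v_L$ from $o$ and gives $v_0=\nu o$.
\end{description}
\end{lemma}
\begin{proof}
(i) Let $r\le L$ be maximal such that, for each $j<r$, some link between $v_j$ and $v_{j+1}$ vanishes at $x$. If the pin of some $v_i$ with $i\le r$ vanishes at $x$, substitution gives the first alternative. Otherwise let $v_j(x')=\beta^{-j}$ for $j\le r$, and let all other coordinates of $x'$ be zero.

(ii) Take the links with $d_0,\ldots,d_{i-1}$ and the pins of $v_i,\ldots,v_L$.
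\end{proof}

\begin{corollary}\label{cor:conp}
Deciding exactness of a clique tree is coNP-hard, even if the tree is a path, all cliques have three nodes, and all overlaps have two nodes.
\end{corollary}
\begin{proof}
Given integers $a_0,\ldots,a_{L-1}$ and $s$, take the chain over $h$ with $\beta=1$, $\tau=0$ and $D_j=\{0,a_j\}$. Its values are the subset sums of the $a_j$. Let $\Lc$ consist of $h$ and the forms of the chain, and put $e=v_0-sh$. Give each triangle all the forms \eqref{eq:gens} that it supports. By Lemma~\ref{lem:chain}, the numbers $v_0(x)$ at basic points are precisely the subset sums. By Lemma~\ref{lem:basic}, the tree is exact if and only if $s$ is not a subset sum. The subset sum problem is NP-complete \cite{Karp}.
\end{proof}

\subsection{An undecidable equation}

For an integer $B\ge2$ and a set $D\subseteq\{0,\ldots,B-1\}$ containing $0$, let $[D]$ be the set of nonnegative integers all of whose base-$B$ digits lie in $D$. A chain computes one member of such a set, but it cannot supply two copies of the same member. We therefore need an equation in which each unknown occurs only once.

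\begin{lemma}\label{lem:equation}
There are integers $B\ge2$ and $\gamma\ge1$, and digit sets $D_Y$ and $D_Z$ containing $0$, for which the following problem is undecidable. Given positive integers $\rho$ and $\sigma$, decide whether
\begin{equation}\label{eq:dio}
y\,(1+\gamma B^i)=\sigma+\rho z
\end{equation}
has a solution with $y\in[D_Y]$, $z\in[D_Z]$ and an integer $i\ge0$.
\end{lemma}
\begin{proof}
Fix a deterministic Turing machine with an undecidable halting problem, working on cells $0,1,2,\ldots$ and starting at cell $0$. By standard modifications, we may assume the following. Cell $0$ carries a mark, no other cell is ever marked, and the head never moves left from a marked cell. If the machine halts, it first blanks the other cells and returns to cell $0$. In a final step it blanks that cell, removes the mark, and its head disappears. The mark is removed in no other way.

The content of a cell is its symbol and mark, together with the state if the head is there. Code the contents by $0,\ldots,C-1$, with $0$ for an unmarked blank cell without the head. The next content of a cell is a function $\Phi(a,b,c)$ of its content $b$ and the contents $a$ and $c$ of its left and right neighbors. We choose $\Phi$ to ignore a neighbor unless that neighbor holds a head moving into the cell. In particular, $\Phi(0,0,0)=0$. Call a triple $(a,b,c)$ \emph{forbidden} if $a$ holds the head and $b$ is marked. Put
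\begin{gather*}
B=C^4,\qquad \gamma=C^3B+C^2B^2+CB^3,\qquad D_Y=\{0,\ldots,C-1\},\\
D_Z=\{\Phi(a,b,c)+Ca+C^2b+C^3c:\ (a,b,c)\text{ is not forbidden}\}.
\end{gather*}
For an input whose initial configuration is $c_0,\ldots,c_{l-1},0,0,\ldots$, put $\rho=B^l$ and $\sigma=\sum_{j<l}c_jB^j$. Note that $c_0\ne0$. We claim that \eqref{eq:dio} is solvable if and only if the machine halts.

Write $y=\sum_jt_jB^j$ with $t_j\in D_Y$, put $t_j=0$ for $j<0$, and let $k=i+2$. The multiplication on the left of \eqref{eq:dio} produces no carries, and the $j$th digit of the product is
\[
t_j+C\,t_{j-k-1}+C^2t_{j-k}+C^3t_{j-k+1}.
\]
Equation \eqref{eq:dio} asks that this digit equal $c_j$ for $j<l$ and lie in $D_Z$ for $j\ge l$. The first requirement says that $t_j=c_j$ for $j<l$ and that $k>l$, since digit $k-1$ contains the term $C^3t_0$. So \eqref{eq:dio} is solvable if and only if, for some $k>l$, the sequence defined by
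\begin{equation}\label{eq:rec}
t_j=c_j\quad(0\le j<l),\qquad t_j=\Phi(t_{j-k-1},t_{j-k},t_{j-k+1})\quad(j\ge l)
\end{equation}
has finite support and uses no forbidden triple.

Fix $k>l$, and call $t_{rk},\ldots,t_{rk+k-1}$ row $r$. Row $0$ is the initial configuration. Suppose that the head stays in cells $0,\ldots,k-2$ at all times before $r$. We show by induction that row $r$ is the configuration at time $r$ on cells $0,\ldots,k-1$. Recursion \eqref{eq:rec} uses the true neighbors from row $r-1$, with two exceptions. For cell $0$, the left neighbor used is the last entry of row $r-2$, which holds no head. For cell $k-1$, the right neighbor used is the first entry of row $r$, which is marked or zero. Both are ignored by $\Phi$, and so are the true neighbors in these two positions. This proves the assertion.

Suppose that the head first reaches cell $k-1$ at time $r$. Then row $r$ ends with the head, and row $r+1$ begins with a marked cell. The triple used at $j=(r+2)k$ is therefore forbidden.

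Suppose instead that the head never reaches cell $k-1$. Then the rows are the successive configurations, and no forbidden triple occurs. The sequence has finite support if and only if the machine halts. Finally, a halting computation avoids cell $k-1$ for all large $k$. This proves the claim.
\end{proof}

\subsection{A library of five triangles}

Fix $B,\gamma,D_Y,D_Z$ as in Lemma~\ref{lem:equation}. Table~\ref{tab:lib} lists five blocks. The cone of each block is generated by the squares of the listed forms, and so contains a positive definite form. The block $\mathsf H$ has the additional generators
\[
\pm(2e+h)^2,\quad \pm(2e-h)^2,\quad -(2e+h)(2e-h),\qquad\text{where } e=w-\rho z-\sigma h .
\]

\begin{table}[h]
\centering
\small
\begin{tabular}{|c|l|l|l|}
\hline
block & variables & linear forms & ports\\
\hline
$\mathsf H$ & $h,z,w$ & $h,\ z,\ w$ & $(h,z),\ (h,w)$\\
$\mathsf J$ & $h,y,w$ & $h,\ y,\ w-(1+\gamma)y$ & $(h,w),\ (h,y),\ (y,w)$\\
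$\mathsf Y$ & $h,y,y'$ & $h,\ y,\ y',\ y-By'-dh\ \ (d\in D_Y)$ & top $(h,y)$, bottom $(h,y')$\\
$\mathsf Z$ & $h,z,z'$ & $h,\ z,\ z',\ z-Bz'-dh\ \ (d\in D_Z)$ & top $(h,z)$, bottom $(h,z')$\\
$\mathsf W$ & $y,w,w'$ & $y,\ w-(1+\gamma)y,\ w'-(1+\gamma)y,$ & top $(y,w)$, bottom $(y,w')$\\
 & & $w-Bw'+(B-1)y$ & \\
\hline
\end{tabular}
\caption{The library $\Gamma(\rho,\sigma)$. Only $\mathsf H$ depends on $\rho$ and $\sigma$.}\label{tab:lib}
\end{table}

The compatible pairs of ports are the following:
\begin{itemize}
\item the $(h,w)$ ports of $\mathsf H$ and $\mathsf J$;
\item the top of $\mathsf Z$ with the bottom of $\mathsf Z$, and with the port $(h,z)$ of $\mathsf H$;
\item the top of $\mathsf Y$ with the bottom of $\mathsf Y$, and with the port $(h,y)$ of $\mathsf J$;
\item the top of $\mathsf W$ with the bottom of $\mathsf W$, and with the port $(y,w)$ of $\mathsf J$.
\end{itemize}
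The triangles of any assembly form a triangulated polygon, so its aggregate sparsity pattern graph has treewidth at most two.

\begin{theorem}\label{thm:undec}
The library $\Gamma(\rho,\sigma)$ is exact if and only if \eqref{eq:dio} has no solution. Consequently, exactness is undecidable for libraries of five blocks with three variables each and ports of length two. This holds even though four of the blocks are fixed and have only convex forms.
\end{theorem}
\begin{proof}
An assembly without $\mathsf H$ has only positive semidefinite forms, so it is exact, with $x=0$.

An assembly with $\mathsf H$ consists of one copy of $\mathsf H$, a path of copies of $\mathsf Z$, and possibly one copy of $\mathsf J$ with a path of copies of $\mathsf Y$ and a path of copies of $\mathsf W$. The paths may be empty. Its global cone is $\K(\Lc,e)$ with
\[
e=w_0-\rho z_0-\sigma h .
\]
The set $\Lc$ consists of $h$, $w_0$, and the forms of the following chains, all with $\beta=B$. The last two are present only if $\mathsf J$ is.
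\begin{itemize}
\item The chain $z_0,z_1,\ldots$ over $h$ has $D_j=D_Z$ and $\tau=0$. Its values lie in $[D_Z]$.
\item The chain $y_0,y_1,\ldots$ over $h$ has $D_j=D_Y$ and $\tau=0$. Its values lie in $[D_Y]$.
\item The chain $w_0,w_1,\ldots$ over $y_0$ has $D_j=\{1-B\}$ and $\tau=1+\gamma$. Its values are the numbers $(1-B^i)+(1+\gamma)B^i=1+\gamma B^i$.
\end{itemize}

Let $x$ be a basic point. The $z$ variables occur in no form of $\Lc$ outside their chain. So the second alternative of Lemma~\ref{lem:chain}(i) would contradict that $x$ is basic, and hence $z_0(x)\in[D_Z]$. If $w_0(x)=0$, then $e(x)=-\rho z_0(x)-\sigma$ is a negative integer.

Suppose that $w_0(x)\ne0$. Then $\mathsf J$ is present, since otherwise $w_0$ is the only form of $\Lc$ involving this variable, and it must vanish at a basic point. The only form outside the $w$ chain that involves the $w$ variables is $w_0$, which does not vanish at $x$. So Lemma~\ref{lem:chain}(i) gives
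\[
w_0(x)=(1+\gamma B^i)\,y_0(x)
\]
for some $i\ge0$. In particular, $y_0(x)\ne0$.

We claim that $y_0(x)\in[D_Y]$. Otherwise, take the vector $x'$ of Lemma~\ref{lem:chain}(i) for the $y$ chain. Let $x''$ agree with $x$ on the $w$ variables and be zero elsewhere. The nonzero vector $y_0(x)x'+x''$ agrees with $x$ on $y_0$ and on all $w$ variables, so it annihilates the forms of the $w$ chain that vanish at $x$. By the choice of $x'$, it annihilates the forms of the $y$ chain that vanish at $x$. It also annihilates $h$ and all forms of the $z$ chain. This contradicts that $x$ is basic, and proves the claim. Hence
\[
e(x)=y(1+\gamma B^i)-\rho z-\sigma\qquad\text{for some } y\in[D_Y],\ z\in[D_Z],\ i\ge0 .
\]

Thus $e$ is an integer at every basic point of every such assembly. If \eqref{eq:dio} has no solution, this integer is never zero, and all assemblies are exact by Lemma~\ref{lem:basic}.

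Conversely, let $(y,z,i)$ solve \eqref{eq:dio}. Take three paths so long that $y$, $z$ and $1+\gamma B^i$ are values of the respective chains. Lemma~\ref{lem:chain}(ii) supplies forms that determine the $y$ and $z$ variables from $h$, and the $w$ variables from $y_0$. Their common zero with $h=1$ is a basic point at which $e=0$. By Lemma~\ref{lem:basic}, this assembly is not exact.

Undecidability now follows from Lemma~\ref{lem:equation}.
\end{proof}

\begin{corollary}
For libraries with three-variable blocks and ports of length two, the following assertions hold.
\begin{description}
\item[(i)] The size of a smallest inexact assembly, when one exists, is not bounded by any computable function of the library.
\item[(ii)] The exact libraries are not recursively enumerable. Hence every sound system of finite, algorithmically checkable exactness certificates fails to certify some exact library.
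\end{description}
\end{corollary}
\begin{proof}
Exactness of a single assembly is decidable, as in the proof of Corollary~\ref{cor:decide}. So the inexact libraries are recursively enumerable. A computable bound in (i), or an enumeration in (ii), would then decide exactness of libraries, contrary to Theorem~\ref{thm:undec}.
\end{proof}

\section{Examples}\label{sec:ex}

The first example shows how forcing passes through convex cliques. The second shows that the arithmetic of Section~\ref{sec:two} already appears with small coefficients.

\begin{example}
Let $C_p=\{p,p+1\}$ $(p=1,\ldots,n)$, and let $\K_p$ be generated by $(x_p-x_{p+1})^2$ and $(x_p+x_{p+1})^2$. With both diagonal entries fixed, this cone is not exact. Indeed, the identity matrix would require $x_p^2=x_{p+1}^2=1$ and $(x_p\pm x_{p+1})^2\le2$. So the interior cliques fail the parameter-independent hypothesis of \cite{KKA}; compare \cite[Remark~4.2]{KKA}.

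Add $-x_1^2$ to $\K_1$. The form $(x_p-x_{p+1})^2-x_p^2/2$ and Theorem~\ref{thm:local}(i) show that each vertex forces its right neighbor. No vertex forces its left neighbor, because all forms on the right are convex. Each cone \eqref{eq:aug} is therefore convex in $x_{p+1}$ for fixed $x_p$, and is exact by \cite[Theorem~4.1]{KKA}. Hence the tree is exact.

Now add $-x_{n+1}^2$ to $\K_n$ as well. Forcing then runs in both directions, every cone \eqref{eq:aug} fixes both diagonal entries, and the tree is inexact for every $n$. The two ends interact at any distance, but only through one bit in each direction.
\end{example}

\begin{example}
Take two chains of length $L$ over $h$, and let $\Lc$ consist of the forms
\[
h,\qquad w_j-2w_{j+1},\qquad w_j-512h,\qquad z_j-3z_{j+1},\qquad z_j-3z_{j+1}-h,\qquad z_j .
\]
Put $e=w_0-z_0$. The cone $\K(\Lc,e)$ is the global cone of a path of triangles, with $\{h,w_0,z_0\}$ in the middle. As $L$ grows, the values of the first chain exhaust the powers $2^k$ with $k\ge9$. Those of the second exhaust the integers whose ternary digits are all $0$ or $1$.

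By Lemmas~\ref{lem:basic} and~\ref{lem:chain}, these clique trees are exact for all $L$ if and only if every power $2^k$ with $k\ge9$ has a ternary digit $2$. This statement is a conjecture of Erd\H{o}s \cite{Erdos}.
\end{example}

\section{Concluding remarks}\label{sec:concl}

We have determined how far exactness of SDP relaxations can be decided from clique-wise data. With one-node overlaps, one test per clique and two bits per overlap give a necessary and sufficient condition, for single problems and for infinite families alike. With two-node overlaps, no algorithm decides exactness of a family, even for triangles. The block-clique assumption of \cite{KKA} therefore cannot be removed from any complete and effective criterion. Sufficient conditions for larger overlaps are still possible, but every effective list of them misses some exact families.

Our results concern exactness for all data in the local cones and all right-hand sides. They do not characterize a QCQP that is exact only because of a particular right-hand side or a particular way of linking its cliques, as in the parameter-dependent class of \cite[Section~4.3]{KKA}. Theorem~\ref{thm:local} also uses the positive definite form in each local cone, and it would be useful to know what replaces forcing without it.

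Finally, the proof of Theorem~\ref{thm:undec} needs one branching of the clique tree, in order to multiply two numbers. We do not know whether the problem remains undecidable for paths with two-node overlaps. The last example shows that a decision procedure for paths would in particular decide the conjecture of Erd\H{o}s.

\begin{thebibliography}{99}

\bibitem{AFKY} G.~Azuma, M.~Fukuda, S.~Kim and M.~Yamashita. Exact SDP relaxations of quadratically constrained quadratic programs with forest structures. \emph{J. Global Optim.} 82:243--262, 2022.

\bibitem{BN} A.~Ben-Tal and A.~Nemirovski. \emph{Lectures on Modern Convex Optimization}. SIAM, 2001.

\bibitem{BP} J.~R.~S. Blair and B.~Peyton. An introduction to chordal graphs and clique trees. In \emph{Graph Theory and Sparse Matrix Computation}, pages 1--29. Springer, 1993.

\bibitem{BC} V.~D. Blondel and V.~Canterini. Undecidable problems for probabilistic automata of fixed dimension. \emph{Theory Comput. Syst.} 36:231--245, 2003.

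\bibitem{BY} S.~Burer and Y.~Ye. Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs. \emph{Math. Program.} 181:1--17, 2020.

\bibitem{CDRS} V.~Chandrasekaran, T.~Duff, J.~I. Rodriguez and K.~Shu. Lagrangian dual sections: a topological perspective on hidden convexity. arXiv:2510.06112, 2025.

\bibitem{Erdos} P.~Erd\H{o}s. Some unconventional problems in number theory. \emph{Math. Mag.} 52:67--70, 1979.

\bibitem{JM} J.~P. Jones and Y.~V. Matijasevi\v{c}. Register machine proof of the theorem on exponential Diophantine representation of enumerable sets. \emph{J. Symbolic Logic} 49:818--829, 1984.

\bibitem{Karp} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{KK} S.~Kim and M.~Kojima. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. \emph{Comput. Optim. Appl.} 26:143--154, 2003.

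\bibitem{KKA} M.~Kojima, S.~Kim and N.~Arima. Local-to-global exactness of SDP relaxations for sparse QCQPs. arXiv:2606.21823, 2026.

\bibitem{KKAsep} M.~Kojima, S.~Kim and N.~Arima. Separable QCQPs and their exact SDP relaxations. arXiv:2604.02968, 2026.

\bibitem{Pataki} G.~Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.} 23:339--358, 1998.

\bibitem{Paterson} M.~S. Paterson. Unsolvability in $3\times3$ matrices. \emph{Stud. Appl. Math.} 49:105--107, 1970.

\bibitem{Protasov} V.~Yu. Protasov. When do several linear operators share an invariant cone? \emph{Linear Algebra Appl.} 433:781--789, 2010.

\bibitem{RG} M.~Ramana and A.~J. Goldman. Quadratic maps with convex images. RUTCOR Research Report 36-94, Rutgers University, 1994.

\bibitem{Renegar} J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals, Parts I--III. \emph{J. Symbolic Comput.} 13:255--352, 1992.

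\bibitem{SL} S.~Sojoudi and J.~Lavaei. Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure. \emph{SIAM J. Optim.} 24:1746--1778, 2014.

\bibitem{WK} A.~L. Wang and F.~K{\i}l{\i}n\c{c}-Karzan. On the tightness of SDP relaxations of QCQPs. \emph{Math. Program.} 193:33--73, 2022.

\end{thebibliography}

\end{document}
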